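# THE ORDER OF CONVERGENCE OF A NONMONOTONE NEWTON–GMRES ALGORITHM WITH A FIXED BREAKDOWN TOLERANCE

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonmonotone inexact Newton algorithm of Xiao and Chu leaves its GMRES loop when an Arnoldi coefficient falls below a fixed positive tolerance. We show that this exit invalidates the quadratic convergence claimed for the algorithm. We then determine what replaces it for $C^2$ systems near a nonsingular root, in exact arithmetic and with unit trial steps.

For almost every $n\times n$ Jacobian at the root, and every tolerance below a threshold depending on that Jacobian, the worst-case R-order is exactly $2^{1/n}$, or $2^{2/n}$ if there is no real eigenvalue. We characterize the matrices near which small tolerances guarantee no order above one. If the Jacobian is symmetric and not a multiple of the identity, every such system has runs that converge only linearly, however small the tolerance.

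## 1. Introduction

Motivated by the computation of Hopf bifurcation points, Xiao and Chu [13] proposed the algorithm NINA for a system

$$K(x)=0,\qquad x\in\mathbb R^n. \tag{1}$$

It combines the nonmonotone line search of Grippo, Lampariello and Lucidi [8] with directions computed by GMRES [12]. The inner iteration ends when the linear residual is of order $\|K(x)\|^2$, or when the Arnoldi coefficient $h_{j+1,j}$ is at most a prescribed number $\tau>0$, called *tol* in [13].

For a nonsingular matrix, $h_{j+1,j}=0$ means that the linear system has been solved, so the second exit looks harmless. The proof of quadratic convergence in [13] uses this fact, in its Theorem 3.2, to conclude that the residual test is always met. For $\tau>0$, however, the second exit may come first. One such event costs one iteration. The order of convergence depends on how often the event can recur.

The theory of inexact Newton and Newton–Krylov methods [3, 5, 6] derives the order from the size of the linear residuals. Here it gives only linear convergence. Reichel and Ye [11] treat breakdown and near-breakdown within a single, singular or nearly singular, linear system. Oscillating residuals of restarted methods have been studied from Akaike [1] to Baker, Jessup and Manteuffel [2] and Colbrook, Stepaniants and Townsend [4], but with the restart length fixed in advance. We know of no earlier determination of the order when near-breakdown selects that length.

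Let $A$ be the Jacobian at a nonsingular root. We call $A$ *decoupled* if there are nonzero real vectors $u,v$ such that

$$u^TA^iv=v^TA^iu=0\qquad\text{for all } i\ge0. \tag{2}$$

Decoupled matrices form a null set, which contains all symmetric matrices. For $C^2$ systems and unit trial steps we prove the following local results.

1. If $A$ is not decoupled and $\tau$ is small enough, convergence is $\ell$-step quadratic, where $\ell=n$ if $A$ has a real eigenvalue and $\ell=n/2$ otherwise. If $A$ also has distinct eigenvalues, a quadratic system with this Jacobian has R-order exactly $2^{1/\ell}$ from an open set of starting points.
2. If $A$ is decoupled and $\tau$ is small enough, there are Jacobians arbitrarily close to $A$ for which every system has runs that converge only linearly.
3. If $A$ is symmetric and not a multiple of the identity, $A$ itself is such a Jacobian. If its eigenvalues are distinct and $\tau$ is small enough, every system has R-order one from an open set of starting points.
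4. For each fixed $\tau>0$ and $n\ge4$, the Jacobians that force linearly convergent runs contain a nonempty open set.

Section 2 describes the algorithm near a root. Section 3 proves the first two statements, and Section 4 proves the other two.

Throughout, $n\ge2$, arithmetic is exact, and norms are Euclidean or spectral. We write $P_V$ for the orthogonal projector onto a subspace $V$, and $a\asymp b$ when $a/b$ lies between two positive constants. The R-order of a convergent run is $\liminf_k(\log(1/\|K(x_k)\|))^{1/k}$.

## 2. Algorithm NINA near a root

We always assume that $K$ is twice continuously differentiable near $x^*$, that $K(x^*)=0$, and that $A=K'(x^*)$ is nonsingular. Its smallest singular value is $\mu=\mu(A)$. The residual $r=K(x)$ is then a local coordinate, with $\|r\|\asymp\|x-x^*\|$.

A *sector* is a set of points near $x^*$ for which $0<\|r\|<\rho$ and $r/\|r\|$ lies in a given nonempty open subset of the unit sphere. A sector is open and fills at least a fixed proportion of every small ball about $x^*$.

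For a nonsingular matrix $B$ and a subspace $V$, put

$$h(B,V)=\|(I-P_V)BP_V\|.$$

Let $\mathcal K_j(B,r)=\operatorname{span}\{r,Br,\dots,B^{j-1}r\}$. When $V=\mathcal K_j(B,r)$ has dimension $j$, the Arnoldi coefficient $h_{j+1,j}$ and the GMRES residual are

$$h_j(B,r)=h(B,V),\qquad G_j(B,r)=(I-P_{BV})r.$$

On this open set of pairs $(B,r)$, the function $h_j$ is continuous and $G_j$ is analytic. They are homogeneous in $r$ of degrees zero and one. Each vanishes exactly when $BV=V$.

The following is the iteration of [13, Algorithms 1 and 2] with trial step $\alpha=1$, the choice used in the experiments there.

**ALGORITHM 1** (one iteration of NINA)

**Data:** $C,\gamma\in(0,\frac12)$; $\tau,c_x,c_g>0$; $a>2$.

**Step 1.** Set $r=K(x)$, $J=K'(x)$ and $g=J^Tr$. Stop if $g=0$.

**Step 2.** Find the first $j$ for which

$$\|G_j(J,r)\|\le C\min\{\|r\|,\|r\|^2\}\qquad\text{or}\qquad h_j(J,r)\le\tau. \tag{3}$$

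Define $z$ by $r+Jz=G_j(J,r)$.

**Step 3.** If $\|z\|^2\le c_x\|g\|$ and $-g^Tz\ge c_g\|g\|^a$, set $d=z$. Otherwise set $d=-g$.

**Step 4.** With $f=\frac12\|K\|^2$, backtrack from $\alpha=1$ until $f(x+\alpha d)\le R+\gamma\alpha g^Td$, where $R$ is the nonmonotone reference value. Move to $x+\alpha d$.

**END OF ALGORITHM 1**

We use only that $R\ge f(x)$, so the results hold for every choice of the nonmonotone parameters. We write $r_k=K(x_k)$, and $r^+$ for the residual that follows $r$. If a run reaches the root, its later residuals are taken to be zero.

We begin with what the standard argument gives.

**LEMMA 2.1.** *Let $\tau<\mu$. For $x\ne x^*$ sufficiently near $x^*$, the algorithm takes $d=z$ and $\alpha=1$, and*

$$r^+=G_j(J,r)+O(\|r\|^2),\qquad \|r^+\|\le(\tau/\mu)\|r\|+O(\|r\|^2). \tag{4}$$

*Hence runs starting near $x^*$ converge to it at least linearly, with decreasing residual norms.*

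PROOF. Let $V=\mathcal K_j(J,r)$ and $G=G_j(J,r)$. Since $V$ and $JV$ have equal dimensions,

$$\frac{\|G\|}{\|r\|}\le\|(I-P_{JV})P_V\|=\|(I-P_V)P_{JV}\|\le h_j(J,r)\|J^{-1}\|. \tag{5}$$

Either exit in (3) therefore gives $\|G\|\le(\tau/\mu+O(\|r\|))\|r\|$. Consequently

$$-g^Tz=\|r\|^2-\|G\|^2\asymp\|r\|^2.$$

Also $\|z\|=O(\|r\|)$ and $\|g\|\asymp\|r\|$. Since $a>2$, both tests in Step 3 hold for small $r$.

Taylor's theorem gives $K(x+z)=G+O(\|r\|^2)$, and so

$$f(x+z)=f(x)+\tfrac12g^Tz+O(\|r\|^3).$$

The unit step is accepted because $\gamma<\frac12$. ∎

**REMARK 2.1.** Neither the factor $\tau/\mu$ nor the restriction $\tau<\mu$ can be improved in general. Let $K(x)=Ax$, where $A$ is $\mu$ times a plane rotation through $\arcsin(\tau/\mu)$. Then $h_1=\tau$, and every step near the root reduces the residual by exactly $\tau/\mu$.

For $\tau=\mu=\frac12$ we get $z=0$, $d=-g$ and $x_{k+1}=\frac34x_k$ at every step. Thus the assertion of [13, Theorem 3.2] that gradient steps eventually cease also needs a restriction on $\tau$.

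We say that $e\neq0$ has *type $j$* for $B$ if

$$h_m(B,e)>\tau\quad(1\le m<j),\qquad h_j(B,e)<\tau.$$

This condition is open in $(B,e)$ and is unchanged by scaling $e$.

**LEMMA 2.2.** *Let $\tau<\mu$, and let $e$ have type $j$ for $A$. For $(t,y)$ near $(0,e)$ with $t\ne0$, the iteration from the residual $r=ty$ leaves Step 2 at index $j$, and*

$$r^+=t\,\Phi(t,y).$$

*Here $\Phi$ is $C^1$ near $(0,e)$ and $\Phi(0,y)=G_j(A,y)$. In particular, $r^+=G_j(A,r)+O(\|r\|^2)$.*

PROOF. By continuity, $r$ has type $j$ for $J$. For $m<j$, the ratio $\|G_m(J,r)\|/\|r\|$ stays away from zero. Hence neither test in (3) holds before index $j$ when $t$ is small, and the second test holds at $j$.

We have $z=tZ$, where $Z=J^{-1}(G_j(J,y)-y)$. The quantities $x$, $J$ and $Z$ are $C^1$ functions of $(t,y)$. By Lemma 2.1 we may take

$$\Phi(t,y)=y+\int_0^1K'(x+\xi tZ)Z\,d\xi.\qquad∎$$

## 3. Convergence analysis

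A GMRES step on a space $V$ leaves a residual orthogonal to $JV$, and this residual starts the next Krylov space. This suggests the following definitions.

Call $(V,W)$ a *returning pair* for $A$ if $1\le\dim W\le\dim V$ and $W$ contains a nonzero vector orthogonal to $AV$. Put

$$\tau_1(A)=\min_{(V,W)\ \text{returning}}\ \max\{h(A,V),h(A,W)\}.$$

The minimum exists by compactness of the Grassmannians.

- If $A$ has a real eigenvalue, put $\ell=n$ and $\tau_0(A)=\min\{\mu,\tau_1(A)\}$.
- Otherwise put $\ell=n/2$ and $\tau_0(A)=\min\{\mu,\tau_1(A),\tau_2(A)\}$, where $\tau_2(A)$ is the minimum of $h(A,V)$ over subspaces of odd dimension.

In the second case $\tau_2(A)>0$, because an invariant subspace of odd dimension would contain a real eigenvector.

**LEMMA 3.1.** *On the nonsingular matrices, $\tau_1$ is lower semicontinuous and vanishes exactly at the decoupled matrices. These form a set of Lebesgue measure zero.*

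PROOF. A limit of returning pairs for matrices tending to $A$ is a returning pair for $A$. This gives lower semicontinuity.

Suppose (2) holds. The invariant subspaces generated by $u$ and $v$, ordered by dimension, form a returning pair. Hence $\tau_1(A)=0$.

Conversely, let $(V,W)$ be a returning pair of invariant subspaces, with $0\ne v\in W\cap V^\perp$. The range of $P_W|_V$ is orthogonal to $v$, so its rank is less than $\dim W\le\dim V$. Hence there is $0\ne u\in V\cap W^\perp$, and (2) follows.

By the Cayley–Hamilton and Tarski–Seidenberg theorems, the decoupled matrices form a semialgebraic set. If it had positive measure, it would have a nonsingular interior point $A$ with distinct eigenvalues. Then $SAS^{-1}$ would be decoupled for all $S$ near $I$.

Such an $A$ has finitely many invariant subspaces. For some pair $V,W$ of them, with $1\le\dim W\le\dim V$ and basis matrices $X,Y$, the algebraic condition

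$$\operatorname{rank}(X^TS^TSY)<\dim W \tag{6}$$

would hold on a set of positive measure, and hence for all $S$.

Extend a basis $\{y_i\}$ of $V\cap W$ by $v_1,\dots,v_p$ to a basis of $V$, and by $w_1,\dots,w_q$ to a basis of $W$, where $q\le p$. Choose an invertible $S$ that maps the independent vectors $y_i$, $v_i$ and $w_i-v_i$ $(i\le q)$ to an orthonormal family. Then $P_{SV}$ is injective on $SW$, contradicting (6). ∎

Thus $\tau_0(A)>0$ for almost every $A$. The next theorem, like Gay's multistep result for Broyden's method [7], rests on a count of dimensions.

**THEOREM 3.1.** *Let $A$ be nonsingular and not decoupled, and let $0<\tau<\tau_0(A)$. For every $C^2$ system with Jacobian $A$ at $x^*$ there is a constant $M$ such that all runs starting sufficiently near $x^*$ satisfy*

$$\|r_{k+\ell}\|\le M\|r_k\|^2\qquad(k\ge0). \tag{7}$$

*Their R-order is therefore at least $2^{1/\ell}$. With $n$ in place of $\ell$, it suffices that $\tau<\min\{\mu,\tau_1(A)\}$.*

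PROOF. There is $\delta>0$ with the following property. Suppose that $B$ and $B'$ are within $\delta$ of $A$, that $h(B,V)\le\tau$ and $h(B',W)\le\tau$, and that $W$ contains a unit vector $w$ with $\|P_{BV}w\|\le\delta$. Then

$$\dim W>\dim V. \tag{8}$$

Indeed, a sequence of counterexamples with $\delta\to0$ would accumulate at a returning pair showing that $\tau_1(A)\le\tau$. If $A$ has no real eigenvalue and $\tau<\tau_2(A)$, we may likewise assume that $h(B,V)\le\tau$ forces $\dim V$ to be even.

Let $L$ be the constant in the first estimate of (4), and put $M=\max\{C+L,L/\delta\}$. Call step $k$ *slow* if $\|r_{k+1}\|>M\|r_k\|^2$. Let $J_k$ be its Jacobian and $V_k$ its final Krylov space.

A slow step cannot satisfy the residual test in (3). Therefore $h(J_k,V_k)\le\tau$ and $\dim V_k<n$. Moreover,

$$\|P_{J_kV_k}r_{k+1}\|\le L\|r_k\|^2\le\delta\|r_{k+1}\|.$$

Since $r_{k+1}\in V_{k+1}$, property (8) gives $\dim V_{k+1}>\dim V_k$ whenever steps $k$ and $k+1$ are both slow.

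Only $n-1$ dimensions are available to slow steps, and only $n/2-1$ if they must be even. So any $n$ consecutive steps, or any $n/2$ in the even case, include one that is not slow. As the residual norms decrease, the theorem follows. ∎

We now show that this count is exact. The slow steps can pass through every available dimension, and the Newton step that follows can return the residual to the beginning of the chain.

**THEOREM 3.2.** *Let $A$ be nonsingular and not decoupled, with distinct eigenvalues, and let $0<\tau<\tau_0(A)$. There is a vector $b$ such that, for*

$$K(x)=Ax+\|x\|^2b, \tag{9}$$

*all runs from some sector at $x^*=0$ satisfy $\|r_{k+\ell}\|\asymp\|r_k\|^2$. Their R-order is exactly $2^{1/\ell}$.*

PROOF. Put $j_i=in/\ell$ for $0\le i\le\ell$. Taking sums of real eigenlines and of planes belonging to complex pairs, choose invariant subspaces $U_1,\dots,U_\ell$ with $\dim U_i=j_i$. They need not be nested. The proof has three stages.

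(i) *Let $0\ne r\in U_i$. If $i>1$, suppose also that $r\perp AV$ for some $V$ with $\dim V=j_{i-1}$ and $h(A,V)\le\tau$. Then $r$ has type $j_i$.*

Let $m$ be the first index with $h_m(A,r)\le\tau$. Since $r\in U_i$, we have $m\le j_i$. Since $\tau<\tau_0(A)$, the index $m$ is a multiple of $n/\ell$ and exceeds $j_{i-1}$. Hence $m=j_i$ and $h_m(A,r)=0$.

(ii) Define

$$\Psi_1(b)=b,\qquad\Psi_{i+1}(b)=G_{j_i}(A,\Psi_i(b)).$$

We claim that for each $i\le\ell$ there is a vector $b_i$ such that

- $\Psi_m(b_i)$ is nonzero and has type $j_m$ for $1\le m\le i$;
- the map $P_{U_i^\perp}\Psi_i$ vanishes at $b_i$, and its derivative there maps onto $U_i^\perp$.

For $i=1$, any nonzero $b_1\in U_1$ will do, by (i).

Assume the claim for some $i<\ell$, and write $U=U_i$ and $U'=U_{i+1}$. The implicit function theorem gives a smooth map $b(w)$, defined for small $w\in U^\perp$, with

$$b(0)=b_i,\qquad P_{U^\perp}\Psi_i(b(w))=w.$$

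Let $p$ be the characteristic polynomial of $A|_U$, scaled so that $p(0)=1$. For $r=\Psi_i(b(w))$ and $V=\mathcal K_{j_i}(A,r)$, we have $r-p(A)r\in AV$ and $p(A)r=p(A)w$. Therefore

$$\Psi_{i+1}(b(w))=(I-P_{AV})p(A)w.$$

At $w=0$ we have $AV=U$. Hence the map

$$(\varepsilon,w)\mapsto\varepsilon^{-1}\Psi_{i+1}(b(\varepsilon w)) \tag{10}$$

extends smoothly to $\varepsilon=0$ with value $Tw$, where $T=P_{U^\perp}p(A)|_{U^\perp}$. The eigenvalues of $T$ are the values of $p$ at the eigenvalues of $A$ not belonging to $U$. Thus $T$ is invertible.

Since $\dim U'>\dim U$, there is a nonzero $u'\in U'\cap U^\perp$. Since $\tau_1(A)>0$, the pair $(U',U)$ is not returning, so $U\cap U'^\perp=\{0\}$. Equivalently, $P_{U'^\perp}$ maps $U^\perp$ onto $U'^\perp$.

Apply the implicit function theorem to the projection of (10) onto $U'^\perp$. For small $\varepsilon>0$ we obtain $w$ near $T^{-1}u'$ at which (10) is a nonzero vector of $U'$ and the projected map has surjective derivative in $w$. Put $b_{i+1}=b(\varepsilon w)$. The first $i$ types persist by openness, and the next follows from (i). This proves the claim.

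(iii) Take $b=b_\ell$ in (9). Let $r_0$ be small, with direction near that of $b$. By Lemma 2.2, the first $\ell$ iterations leave Step 2 at the indices $j_1,\dots,j_\ell=n$. Since none of the vectors $\Psi_i(b)$ vanishes, $\|r_i\|\asymp\|r_0\|$ for $i<\ell$.

The last of these iterations is an exact Newton step $d$. For (9) it gives

$$r_\ell=\|d\|^2b,\qquad \|d\|\asymp\|r_{\ell-1}\|.$$

The residual is now smaller and points along $b$, so the cycle repeats with the same constants. Any $\ell$ consecutive steps contain exactly one Newton step, and the result follows. ∎

We turn to decoupled matrices. A *cycle* for $A$ is a pair of unit vectors $u,v$, of types $j,l$, such that

$$G_j(A,u)=\varepsilon v,\qquad G_l(A,v)=\varepsilon u,\qquad0<|\varepsilon|<1. \tag{11}$$

To pass from a cycle to a nonlinear system we use the stable manifold theorem [9, Section 5] in the following form. At a fixed point of a $C^1$ map, which need be neither invertible nor hyperbolic, there is a local $C^1$ manifold whose points stay near the fixed point and converge to it under iteration. Its tangent space is the sum of the generalized eigenspaces of the derivative for eigenvalues of modulus less than one.

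**LEMMA 3.2.** *Let $\tau<\mu$, and suppose that $A$ has a cycle. Every $C^2$ system with Jacobian $A$ at $x^*$ has runs, starting arbitrarily near $x^*$, for which $\|r_{k+1}\|/\|r_k\|\to|\varepsilon|$.*

PROOF. Write $r=t(u+w)$ with $w\perp u$. By Lemma 2.2, two iterations produce the residual $t\Theta(t,w)$, where $\Theta$ is $C^1$ and $\Theta(0,0)=\varepsilon^2u$. In these coordinates the two iterations are the $C^1$ map

$$(t,w)\mapsto\Big(t\,u^T\Theta,\ \frac{\Theta}{u^T\Theta}-u\Big), \tag{12}$$

which fixes the origin.

The coordinate functional $t$ is a left eigenvector of the derivative there, with eigenvalue $\varepsilon^2<1$. It therefore does not vanish identically on the tangent space of the stable manifold. So that manifold contains points with $t\neq0$ arbitrarily near the origin.

Along their orbits $t$ never vanishes and $(t,w)\to0$. Lemma 2.2 and (11) now give the limit. ∎

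**THEOREM 3.3.** *Let $A$ be nonsingular and decoupled. There is $\bar\tau>0$ such that, for every $\tau\in(0,\bar\tau)$, every neighbourhood of $A$ contains a matrix $B$ with $\tau<\mu(B)$ that has a cycle. Every $C^2$ system with Jacobian $B$ at a root has runs, starting arbitrarily near that root, that converge only linearly.*

PROOF. Take unit vectors $u,v$ satisfying (2). Let $U,V$ be the invariant subspaces they generate, of dimensions $j,l$. Then $v\perp U$ and $u\perp V$.

Let $\bar\tau$ be the least of $\mu$, the $h_m(A,u)$ with $m<j$, and the $h_m(A,v)$ with $m<l$. For $0<\tau<\bar\tau$, the vectors $u,v$ have types $j,l$. This remains true after small changes of $A$, $u$ and $v$.

(i) *We may assume that $A$ has distinct eigenvalues.* The matrices leaving $U$ and $V$ invariant form a linear space. It contains all matrices that are diagonal in a basis adapted to $U\cap V$, $U$ and $V$. Matrices with distinct eigenvalues are therefore dense in it. After a small change of $A$ within this space, $u$ and $v$ still generate $U$ and $V$.

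(ii) *We construct two residual polynomials.* Choose eigenvectors with $e_{\bar\lambda}=\overline{e_\lambda}$, and write

$$u=\sum_{\lambda\in E}u_\lambda e_\lambda,\qquad v=\sum_{\lambda\in E'}v_\lambda e_\lambda,$$

with nonzero coefficients. Then $|E|=j$ and $|E'|=l$. We seek real polynomials $p,q$, of degrees at most $j,l$, with $p(0)=q(0)=1$ and

$$
\begin{aligned}
p(\lambda)&=\varepsilon v_\lambda/u_\lambda,\quad q(\lambda)=\varepsilon u_\lambda/v_\lambda&&(\lambda\in E\cap E'),\\
p(\lambda)&=\varepsilon^2/q(\lambda)&&(\lambda\in E\setminus E'),\\
q(\lambda)&=\varepsilon^2/p(\lambda)&&(\lambda\in E'\setminus E).
\end{aligned}
$$

These equations are invariant under complex conjugation. At $\varepsilon=0$ they are two nonsingular interpolation problems. Their solutions have zero sets $E$ and $E'$, so the denominators do not vanish. The implicit function theorem gives real solutions for small $\varepsilon>0$.

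The real vectors

$$\tilde u=u+\varepsilon\sum_{\lambda\in E'\setminus E}\frac{v_\lambda e_\lambda}{p(\lambda)},\qquad
\tilde v=v+\varepsilon\sum_{\lambda\in E\setminus E'}\frac{u_\lambda e_\lambda}{q(\lambda)}$$

satisfy $p(A)\tilde u=\varepsilon\tilde v$ and $q(A)\tilde v=\varepsilon\tilde u$. With $X=A\mathcal K_j(A,\tilde u)$ and $Y=A\mathcal K_l(A,\tilde v)$, this gives

$$\tilde u-\varepsilon\tilde v\in X,\qquad\tilde v-\varepsilon\tilde u\in Y. \tag{13}$$

As $\varepsilon\to0$, we have $X\to U$ and $Y\to V$.

(iii) *We change the inner product so that GMRES selects these polynomials.* Let $\phi$ be the multiple of $(I-P_X)v$ with $\phi^T\tilde v=1$. Let $\psi$ be the multiple of $(I-P_Y)u$ with $\psi^T\tilde u=1$. Then $\phi\to v$ and $\psi\to u$.

Put $Z=[\tilde u,\tilde v]$ and $F=[\psi,\phi]$. By (13),

$$F^TZ=\begin{pmatrix}1&\varepsilon\\ \varepsilon&1\end{pmatrix}.$$

The block BFGS formula

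$$H=I-Z(Z^TZ)^{-1}Z^T+F(F^TZ)^{-1}F^T$$

therefore defines a symmetric matrix with $HZ=F$ and $H\to I$. Set

$$S=H^{1/2},\qquad B=SAS^{-1},\qquad\hat u=S\tilde u,\qquad\hat v=S\tilde v.$$

The vectors $\hat u,\hat v$ have unit length, and $B\mathcal K_j(B,\hat u)=SX$. Since $H\tilde v=\phi\perp X$, we have $\hat v\perp SX$. By (13), $\hat u-\varepsilon\hat v\in SX$. Hence $G_j(B,\hat u)=\varepsilon\hat v$, and in the same way $G_l(B,\hat v)=\varepsilon\hat u$.

Finally $(B,\hat u,\hat v)\to(A,u,v)$, so the types are correct and $\tau<\mu(B)$ for small $\varepsilon$. Lemma 3.2 completes the proof. ∎

Lemma 3.1 and Theorems 3.1 and 3.3 combine into an exact criterion.

**COROLLARY 3.1.** *For a nonsingular matrix $A$, the following are equivalent.*

(a) *$A$ is not decoupled.*

(b) *There are a neighbourhood of $A$ and a number $\bar\tau>0$ such that NINA is locally $n$-step quadratically convergent for every $\tau\in(0,\bar\tau)$ and every $C^2$ system whose Jacobian at the root lies in that neighbourhood.*

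**REMARK 3.1.** The perturbation in Theorem 3.3 cannot always be omitted. The identity is decoupled, but for $A=I$ we have $h_j(J,r)\le\|J-I\|=O(\|r\|)$. Then (5) gives quadratic convergence.

## 4. Examples

For the other symmetric matrices no perturbation is needed. The following theorem applies, in particular, to $K=\nabla\varphi$ at a nondegenerate critical point of a $C^3$ function $\varphi$.

**THEOREM 4.1.** *Let $A$ be symmetric, nonsingular and not a multiple of the identity. Let $K$ be any $C^2$ system with Jacobian $A$ at $x^*$.*

(a) *For every $\tau\in(0,\mu)$, there are runs starting arbitrarily near $x^*$ for which $\|r_{k+1}\|/\|r_k\|$ has a positive limit.*

(b) *If $n=2$, then for every such $\tau$ this holds for all runs from some sector.*

(c) *If $n\ge3$, the eigenvalues are distinct, and $\tau>0$ is below a threshold depending only on $A$, then all runs from some sector satisfy $\log(1/\|r_k\|)\asymp k^2$ as $k\to\infty$.*

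*All these runs have R-order one.*

PROOF. (a) We use the familiar alternation of minimal residual steps in a plane; see [2]. Take orthonormal eigenvectors $e_1,e_2$ for different eigenvalues, and a unit vector $u\ne e_1$ in their span and close to $e_1$. Let $v$ be a unit vector in this span with $v\perp Au$.

By symmetry, $u\perp Av$. Thus (11) holds with $j=l=1$ and $\varepsilon=u^Tv$, which is nonzero because $u$ is not an eigenvector. Both vectors are close to eigenvectors, so both have type 1. Lemma 3.2 applies.

(b) When $n=2$, every direction near $u$ belongs to such a cycle. The map (12) therefore changes $w$ by $O(|t|)$, while $|t|$ decreases geometrically. If $t$ and $w$ are small initially, then $w$ stays small and converges. The residual ratios tend to the factor $|\varepsilon|$ of the limiting cycle.

(c) The algorithm is invariant under orthogonal changes of coordinates, so let $A=\operatorname{diag}(\lambda_0,\dots,\lambda_{n-1})$. Number the eigenvalues so that $1/\lambda_0$ is neither the largest nor the smallest reciprocal. Let $\chi$ be the monic characteristic polynomial. Put $\kappa_i=1/(\lambda_i\chi'(\lambda_i))$ for $0\le i<n$, and for $i\ge1$ put

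$$m_i=1-\frac{\lambda_i}{\lambda_0},\qquad\beta_i=\frac{\kappa_i}{\kappa_0m_i}.$$

For $w\in\mathbb R^{n-1}$ with no zero entry, define

$$Q(w)=\lambda_0^{-2}\sum_{i\ge1}\lambda_i(\lambda_i-\lambda_0)w_i^2,\qquad T(w)=Q(w)\,(\beta_i/w_i)_{i\ge1}.$$

Then

$$T(T(w))=\Lambda(w)w,\qquad\Lambda(w)=Q(w)\,Q\big((\beta_i/w_i)_{i\ge1}\big).$$

By the choice of $\lambda_0$, the coefficients of $Q$ take both signs. Hence $\Lambda$ vanishes somewhere on the open positive orthant. It is continuous there, homogeneous of degree zero and not identically zero. So we can fix a unit vector $\omega$ in that orthant with $0<|\Lambda(\omega)|<1$.

For $w=\omega$ and $w=T(\omega)$, the vector $(0,m_1w_1,\dots,m_{n-1}w_{n-1})$ generates an invariant subspace of dimension $n-1$. Take $\tau<\mu$ small enough that both of these vectors have type $n-1$.

Now let $r=t(1,w)$, where the direction of $w$ is, up to sign, near that of $\omega$ or $T(\omega)$. Suppose that

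$$\Delta=\|w\|^2+|t|/\|w\|^2$$

is small. Since $(1,0)$ has type 1, Lemma 2.2 and the formula $G_1(A,r)=r-(r^TAr/\|Ar\|^2)Ar$ show that the next residual $y$ has entries

$$y_0=tQ(w)(1+O(\Delta)),\qquad y_i=tm_iw_i(1+O(\Delta)).$$

The following iteration leaves Step 2 at index $n-1$. We use the explicit form of the corresponding GMRES residual; compare [10]. The vector $\nu=(\kappa_i/y_i)_{i\ge0}$ is orthogonal to $Ay,\dots,A^{n-1}y$, because $\sum_i\lambda_i^m/\chi'(\lambda_i)=0$ for $0\le m\le n-2$. Also $\nu^Ty=-1/\chi(0)$. Thus

$$G_{n-1}(A,y)=-\frac{\nu}{\chi(0)\|\nu\|^2}.$$

Its zeroth entry has size $\asymp|t|\|w\|^2$, and the others have size $\asymp|t|\|w\|^3$. The error in Lemma 2.2 is $O(t^2\|w\|^2)$, which is a relative error $O(\Delta)$ in each entry. So after two iterations the residual is $t'(1,w')$, with

$$w'=T(w)+O(\Delta\|w\|),\qquad|t'|\asymp|t|\|w\|^2.$$

The new value of $\Delta$ is $O(\Delta)$. Starting with $w/\|w\|$ near $\pm\omega$ and applying this twice, we obtain after four iterations

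$$\hat w=\Lambda(w)w+O(\Delta\|w\|),\qquad|\hat t|\asymp|t|\|w\|^4. \tag{14}$$

Choose $0<\theta_1<|\Lambda(\omega)|<\theta_2<1$. While the direction stays near $\pm\omega$ and $\Delta$ is small, (14) gives

$$\theta_1\|w\|\le\|\hat w\|\le\theta_2\|w\|,\qquad\hat\Delta\le\theta_2^2\Delta.$$

Up to sign, the direction changes by $O(\Delta)$ in each round of four iterations. These changes are summable. Hence (14) applies forever if the initial direction is close enough to $\omega$ and the initial $\Delta$ is small enough. These conditions hold on a sector: restrict $w$ to a small ball about a small multiple of $\omega$, and then take $|t|$ small.

After $m$ rounds, $\log(1/\|w\|)\asymp m$. The second part of (14) then gives $\log(1/|t|)\asymp m^2$. Since the residual norms decrease, (c) follows. ∎

The next problem shows that one fixed system can lose quadratic convergence from nearly all nearby starting points, for every tolerance below $\mu$.

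**Problem 4.1** Two independent quadratic equations

$$K(x)=(x_1+x_1^2,\ -x_2+x_2^2),\qquad x^*=0.$$

*For every $\tau\in(0,1)$, the proportion of starting points in $\|x\|<\rho$ from which convergence is only linear tends to one as $\rho\to0$.*

PROOF. Here $A=\operatorname{diag}(1,-1)$. For $u=(\cos\theta,\sin\theta)$,

$$h_1(A,u)=|\sin2\theta|,\qquad G_1(A,u)=\sin2\theta\,(\sin\theta,\cos\theta).$$

Every direction with $0<|\sin2\theta|<\tau$ thus belongs to a cycle. The argument for Theorem 4.1(b) gives a sector of linear convergence around it.

A direction with $|\sin2\theta|>\tau$ has type 2. It leads to an exact Newton step $d$, with new residual $(d_1^2,d_2^2)$. As $\|r\|\to0$, this step squares the slope $\tan\theta$.

Under repeated squaring, every slope other than $0$, $\pm1$ and $\infty$ tends to $0$ or $\infty$. Exclude also the countably many slopes whose orbits meet $|\sin2\theta|=\tau$. Each remaining direction reaches a cycle after finitely many squarings, and by continuity lies in a sector of linear convergence.

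Any compact set of these directions is covered by finitely many such sectors. Its complement in the circle can be given arbitrarily small measure. ∎

Theorem 3.1 chooses the tolerance after the matrix. The last problem shows that this order of choices is necessary.

**Problem 4.2** An open set of Jacobians

*For every $n\ge4$ and $\tau>0$, there is a nonempty open set of matrices $B$ with $\tau<\mu(B)$ that have a cycle. Every $C^2$ system with such a Jacobian at a root has runs that converge only linearly.*

PROOF. Put $u=e_1$, $v=e_2$, $u_2=e_3$ and $v_2=(3e_3+4e_4)/5$. Define $A$ by

$$Au=u_2,\quad Au_2=u,\quad Av=v+v_2,\quad Av_2=v,\quad Ae_i=ie_i\ \ (i>4).$$

Multiplying a matrix by a positive constant scales $h_j$ and $\mu$ and leaves $G_j$ unchanged. So we may assume $\tau<\mu(A)$. As $\mu(A)\le1=h_1(A,u)=h_1(A,v)$, both $u$ and $v$ have type 2.

The eigenvalues of $A$ are real and distinct. The planes $\operatorname{span}\{u,u_2\}$ and $\operatorname{span}\{v,v_2\}$ are annihilated by $p_0(A)$ and $q_0(A)$, where $p_0=1-\lambda^2$ and $q_0=1+\lambda-\lambda^2$. For $B$ near $A$, they continue smoothly to invariant planes $U_B$ and $V_B$.

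For small $\varepsilon_1,\varepsilon_2$, the implicit function theorem gives quadratics $p,q$ near $p_0,q_0$, with $p(0)=q(0)=1$ and $pq=\varepsilon_1\varepsilon_2$ at the four eigenvalues belonging to these planes. For small $s_1,s_2$, put

$$u'=P_{U_B}(u+s_1u_2),\qquad v'=P_{V_B}(v+s_2v_2),$$

$$\tilde u=u'+\varepsilon_1\big(p(B)|_{V_B}\big)^{-1}v',\qquad\tilde v=v'+\varepsilon_2\big(q(B)|_{U_B}\big)^{-1}u'.$$

Then $p(B)\tilde u=\varepsilon_1\tilde v$ and $q(B)\tilde v=\varepsilon_2\tilde u$. The vectors $\tilde u-\varepsilon_1\tilde v$ and $B\tilde u$ span $B\mathcal K_2(B,\tilde u)$, and similarly for $\tilde v$. Hence $G_2(B,\tilde u)=\varepsilon_1\tilde v$ and $G_2(B,\tilde v)=\varepsilon_2\tilde u$, provided that

$$\tilde v^T(\tilde u-\varepsilon_1\tilde v)=\tilde u^T(\tilde v-\varepsilon_2\tilde u)=\tilde u^TB\tilde v=\tilde v^TB\tilde u=0. \tag{15}$$

At $B=A$, to first order in the four unknowns,

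$$\tilde u=u+s_1u_2-\varepsilon_1v_2,\qquad\tilde v=v+s_2v_2+\varepsilon_2u_2.$$

All four expressions in (15) vanish when the unknowns are zero. The first two have linear parts $-\varepsilon_1$ and $-\varepsilon_2$. At $\varepsilon_1=\varepsilon_2=0$, the last two equal $\frac35s_1$ and $\frac35s_2$. The derivative is therefore nonsingular, and (15) has a small solution for every $B$ near $A$.

By (15), $\varepsilon_1\|\tilde v\|^2=\varepsilon_2\|\tilde u\|^2=\tilde u^T\tilde v$. If this number is zero, then $\tilde u\in U_B\cap V_B^\perp$ and $\tilde v\in V_B\cap U_B^\perp$, so $B$ is decoupled. Otherwise the normalized vectors form a cycle.

Thus every matrix near $A$ that is not decoupled has a cycle. By Lemma 3.1 these matrices form a nonempty open set, and Lemma 3.2 applies to each of them. ∎

## 5. Conclusions

With a fixed positive breakdown tolerance, NINA is not in general quadratically convergent at a nonsingular root. For almost every Jacobian and all sufficiently small tolerances, its worst-case R-order over $C^2$ systems is exactly $2^{1/n}$ or $2^{2/n}$. Condition (2) identifies the matrices near which even this guarantee is lost. We have not determined the order at each individual nonsymmetric decoupled matrix.

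These are statements about asymptotic order in exact arithmetic. When $\tau$ is tiny compared with $\mu$, even a slow step reduces the residual substantially, by (4).

The claim of [13] can be restored by letting the tolerance depend on the residual. If $\tau_k=O(\|K(x_k)\|)$, then (5) makes both exits in (3) quadratically accurate, and the proof of Lemma 2.1 gives local quadratic convergence with unit trial steps.
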